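\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\EE}{\mathsf{E}}
\DeclareMathOperator{\PP}{\mathsf{P}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\minimize}{minimize}

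\title[Learning polytopes: facets versus vertices]{Learning High-Dimensional
Polytopes from Uniform Samples: Facets versus Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A polytope in $\R^d$ with $k$ facets, or with $k$ vertices, is described by
about $kd$ numbers, and learning it means recovering its uniform distribution
from samples to within $\eps$ in total variation. The known sample bounds exceed
$kd/\eps$ by a logarithmic factor. We study whether this factor is needed, with
constants that do not depend on the dimension, and find that the two descriptions
behave differently. For $k\ge 2d$ facets, with $k$ polynomial in $d$, the sample
complexity is of order $(kd/\eps)\log\log(k/\eps)$ for every $\eps$ below an
absolute constant. For $k$ vertices it is of order $(kd/\eps)\log(1/\eps)$ when
$k/d$ and $1/\eps$ are positive powers of $d$. The result for facets is a case of
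a formula that is sharp for up to $\exp(cd^{1/3})$ facets. Its upper bound rests
on a new $\eps$-net theorem for unions of halfspaces under log-concave measures.
\end{abstract}

\maketitle

\section{Introduction}

Polytopes are among the most common models for the region occupied by a data set.
Observations that obey unknown linear constraints lie in a polytope with few
facets. Observations that are mixtures of a few unknown sources lie in a polytope
with few vertices. The basic learning problem in both settings is to recover the
polytope from points drawn uniformly inside it. This problem has been studied for
parallelepipeds \cite{FJK96} and for simplices \cite{AGR13,NIS21,LGZ26}. Some
bound on the complexity of the body is essential, since general convex bodies
cannot be learned from a number of samples polynomial in the dimension
\cite{GR09}.

Given samples $X_1,\dots,X_n\in\R^d$ and a class $\mathcal P$ of polytopes, the
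maximum likelihood estimator solves
\begin{equation}\label{eq:enclose}
\begin{cases}
\begin{aligned}
&\minimize_{Q\in\mathcal P} && \operatorname{vol}(Q)\\
&\text{subject to} && X_t\in Q\quad\text{for } t=1,\dots,n .
\end{aligned}
\end{cases}
\end{equation}
If $\mathcal P$ consists of the polytopes with $k$ facets, or with $k$ vertices,
a parameter count suggests that $kd/\eps$ samples should give accuracy $\eps$.

The available guarantees are larger. Intersections of $k$ halfspaces have VC
dimension of order $kd\log k$ \cite{BEHW89,CMK19}, which gives
$(kd/\eps)\log k\log(1/\eps)$ samples. Polytopes with $k\ge2d$ vertices have VC
dimension of order $kd^2\log(k/d)$ \cite{Kup20,VC26}. Discretizing the parameters
does better. In this way Brunel \cite{Bru16} bounded the error of
\eqref{eq:enclose}, for polytopes with $k$ vertices in the unit cube, by
$4kd\log n/n+O_d(1/n)$. The bound $(d^2/\eps)\log(d/\eps)$ for simplices in
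\cite{NIS21} has the same form. Brunel proved lower bounds of order $k/n$ in the
plane and $1/n$ in fixed dimension, and conjectured that the logarithm can be
removed; the question is raised again in \cite[Section 2.2]{Bru18}. We know of no
published lower bound, for either class, that exceeds the parameter count by an
unbounded factor.

The goal of this article is to find the correct factor when the dimension is
itself a growing parameter. For example, let $k=d^{\alpha}$ and $\eps=d^{-\beta}$
with fixed $\alpha>1$ and $\beta>0$. We prove that the sample complexity is
\[
\Theta\Big(\frac{kd}{\eps}\log\log d\Big)\ \text{ for $k$ facets},
\qquad
\Theta\Big(\frac{kd}{\eps}\log d\Big)\ \text{ for $k$ vertices}.
\]
Thus the parameter count is wrong for both classes. For vertices the whole
logarithm in Brunel's bound is necessary. For facets it drops to an iterated
logarithm, which is needed even at constant accuracy. Iterated logarithms are
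known to occur in one-dimensional shape-constrained regression \cite{GHZ20}.

There are two obstacles to the upper bound for facets. First, one must count the
essentially different caps of a convex body. The economic cap covering of
B\'ar\'any and Larman \cite{BL88} does this by packing Macbeath regions, but its
constants depend on $d$. The local packing bounds of Balcan and Long \cite{BL13}
concern halfspaces through the centroid. We follow the packing idea of
\cite{BL88}, using the inertia ellipsoids of the caps in place of Macbeath
regions. Second, $k$ caps can overlap heavily, so rough approximations of the
individual caps need not approximate their union. We approximate each cap inside
the convex set left by the previous approximations, and then constant relative
accuracy is enough.

The lower bounds for facets cut a fixed body by many halfspaces, in the tradition
of the constructions in \cite{Naz03,GR09}. The lower bound for vertices uses a
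different construction, in which each vertex stores a logarithmic number of bits
per coordinate.

Section \ref{sec:problem} defines the problem and the estimator. Section
\ref{sec:results} states the results, including the ranges in which our bounds do
not match. Section \ref{sec:proofs} contains the proofs.

\section{The polytope learning problem and its estimator}\label{sec:problem}

We write $|A|$ for volume, $\#A$ for cardinality and $\ball$ for the Euclidean
unit ball. The letters $c,C$ denote positive absolute constants that may change
from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.
Throughout, $d\ge4$, $k\ge2d$, and $\eps>0$ is at most a sufficiently small
absolute constant. Where measurability is in question, upper bounds refer to
outer probability.

A polytope is always bounded and has nonempty interior. Let $\cF_k$ and $\cV_k$
be the classes of polytopes in $\R^d$ with at most $k$ facets and at most $k$
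vertices, respectively. The uniform distribution on $P$ is $U_P$, and
\begin{equation}\label{eq:tv}
\TV(U_P,U_Q)=1-\frac{|P\cap Q|}{\max\{|P|,|Q|\}} .
\end{equation}

\subsection{The enclosing problem}
Let $X_1,\dots,X_n$ be independent with law $U_P$, and let $S$ be their convex
hull. For the class $\cF_k$ we use problem \eqref{eq:enclose} as it stands. For
the class $\cV_k$ we add the constraint
\[
Q\subset W\coloneqq S+10d\,(S-S),
\]
which excludes very distant vertices. In both cases $\widehat P$ denotes any
feasible polytope whose volume is within a factor $1+\eps/2$ of the infimum. If
there is none, $\widehat P$ is arbitrary. By \eqref{eq:tv}, whenever $P$ is
feasible,
\begin{equation}\label{eq:reduction}
U_P(\widehat P)\ge1-\eps/2\quad\Longrightarrow\quad
\TV(U_P,U_{\widehat P})\le\eps .
\end{equation}

\subsection{The learning problem}
\begin{definition}
The sample complexity $n(\mathcal P,\eps)$ is the least $n$ for which some
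estimator has the following property: for every $P\in\mathcal P$, given $n$
independent samples from $U_P$, it returns with probability at least $2/3$ a
distribution within $\eps$ of $U_P$ in total variation.
\end{definition}

The estimator may be randomized and may return any distribution. No restriction
is placed on its running time.

\section{Main results, an algorithm and discussion}\label{sec:results}

Set
\[
L=\log(k/\eps),\qquad \Psi=d\log L+\min\{L,\ d\log k\}.
\]

\begin{theorem}[Facets]\label{thm:facets}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item If $P\in\cF_k$ and $n\ge C(k\Psi+\log(1/\delta))/\eps$, then
$\TV(U_P,U_{\widehat P})\le\eps$ with probability at least $1-\delta$.
\item If $\log k\le cd^{1/3}$, or if $\eps\le(kd^d)^{-C}$, then
$n(\cF_k,\eps)\ge ck\Psi/\eps$.
\end{enumerate}
\end{theorem}

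\begin{theorem}[Vertices]\label{thm:vertices}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item If $P\in\cV_k$ and $n\ge C(kd\log(d/\eps)+\log(1/\delta))/\eps$, then
$\TV(U_P,U_{\widehat P})\le\eps$ with probability at least $1-\delta$.
\item Let $T=\min\{k/d,1/\eps\}$. If $\log k\le d/12$ and $T\ge(\log k)^C$, then
$n(\cV_k,\eps)\ge c\,(kd/\eps)\log T$.
\end{enumerate}
\end{theorem}

Part (i) of Theorem \ref{thm:vertices} is the discretization argument of
\cite{Bru16}, arranged so that the constants are absolute. The new content of
that theorem is part (ii).

\begin{corollary}\label{cor:poly}
Fix $A>1$ and let $d$ be sufficiently large. Up to factors depending only on $A$:
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item $n(\cF_k,\eps)$ equals $(kd/\eps)\log\log(k/\eps)$ whenever
$2d\le k\le d^A$;
\item $n(\cV_k,\eps)$ equals $(kd/\eps)\log(1/\eps)$ whenever
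$d^{1+1/A}\le k\le d^A$ and $d^{-A}\le\eps\le d^{-1/A}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), we have $L\le d\log L$ if $L\le d$, and $d\log k\le Ad\log L$ if $L>d$.
Hence $\Psi$ is comparable to $d\log L$. In (ii), each of $\log T$,
$\log(d/\eps)$ and $\log(1/\eps)$ is comparable to $\log d$.
\end{proof}

\begin{remark}
Theorem \ref{thm:facets} leaves open the case where $k>\exp(cd^{1/3})$ and $\eps$
is not very small. Some restriction is unavoidable, because the number of samples
needed for arbitrary convex bodies does not depend on $k$. The two bounds of
Theorem \ref{thm:vertices} match when $\log T\asymp\log(d/\eps)$. We do not
determine the logarithmic factor for vertices outside that range, for instance at
constant $\eps$ or at $k=2d$.
\end{remark}

\begin{remark}
Fix $d\ge4$. Since $\cF_{2d}\subset\cV_{4^d}$, Theorem \ref{thm:facets}(ii) gives
$n(\cV_{4^d},\eps)\gtrsim\eps^{-1}\log\log(1/\eps)$ as $\eps\to0$. By Markov's
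inequality, the risk bound $O_d(k/n)$ conjectured in \cite[Section 3.2]{Bru16}
therefore fails even with a constant depending on $d$.
\end{remark}

All our lower bounds use the following standard form of Fano's method.

\begin{lemma}\label{lem:fano}
Suppose that $Q_1,\dots,Q_M\in\mathcal P$, with $M\ge8$, lie in a convex body
$K$. Suppose also that $|K\setminus Q_i|\le a|K|$ with $a\le1/2$, and that
$|Q_i\triangle Q_j|>4\eps|K|$ for $i\ne j$. Then
$n(\mathcal P,\eps)\ge(\log M)/(6a)$.
\end{lemma}

\begin{proof}
By \eqref{eq:tv} the laws $U_{Q_i}$ are more than $2\eps$ apart. A successful
estimator therefore identifies a uniformly random index $i$ with probability at
least $2/3$. The mutual information between $i$ and the sample is at most
\[
n\max_i\operatorname{KL}(U_{Q_i}\|U_K)\le-n\log(1-a)\le2an .
\]
Fano's inequality gives $\frac23\log M\le2an+\log2$, and
$\log 2\le\frac13\log M$.
\end{proof}

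\subsection{Covering halfspaces under a log-concave measure}
By a log-concave measure we mean a probability measure with a log-concave
density. We write $\mu_A$ for $\mu$ conditioned on $A$. Halfspaces are open
unless stated otherwise.

\begin{definition}
Halfspaces $H,H'$ are \emph{close} under $\mu$ if
$\mu(H\cap H')\ge\frac14\max\{\mu(H),\mu(H')\}$. A \emph{$p$-cover} of $\mu$ is a
family of halfspaces such that every halfspace of mass at least $p$ is close to a
member of the family.
\end{definition}

For an arbitrary measure, Haussler's packing bound \cite{Hau95} gives a $p$-cover
of size $(C/p)^{d+1}$. Under log-concavity the exponent of $1/p$ is one.

\begin{proposition}\label{prop:cover}
Let $\mu$ be log-concave on $\R^d$ and let $0<p\le1/e$.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item There is a $p$-cover of $\mu$ of size at most
$p^{-1}\big(C\log(1/p)\big)^{3d/2}$.
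\item If $\mu$ is uniform on a polytope with at most $r$ facets, there is a
$p$-cover of size at most $\big(Cr\log(d/p)\big)^d$.
\end{enumerate}
\end{proposition}

Conditioning on a convex set preserves log-concavity. The proposition can
therefore be applied again after a halfspace has been removed. Algorithm
\ref{algo:peel} uses this to replace a union of halfspaces by disjoint cells
taken from a short list. It is a device for the analysis, and the learner does
not run it.

\begin{algorithm}[h]
\caption{Sequential rounding of a union of halfspaces}\label{algo:peel}
\KwIn{Halfspaces $H_1,\dots,H_k$, a number $p$, and a fixed $p$-cover
$\mathcal N(K)$ of $\mu_K$ for each intersection $K$ of at most $k$ closed
halfspaces with $\mu(K)>0$.}
\KwOut{Disjoint sets $D_1,\dots,D_k$.}
Set $K_1=\R^d$\;
\For{$i=1,\dots,k$}{
  \eIf{$\mu(H_i\cap K_i)<p$}{set $D_i=\emptyset$\;}{
  choose $H_i'\in\mathcal N(K_i)$ close to $H_i$ under $\mu_{K_i}$, and set
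  $D_i=K_i\cap H_i'$\;}
  set $K_{i+1}=K_i\setminus D_i$\;
}
\end{algorithm}

\begin{proposition}\label{prop:net}
Let $\mu$ be log-concave on $\R^d$, and draw
\[
n\ge\frac C\eps\Big(k(d\log L+L)+\log\frac1\delta\Big)
\]
independent samples from $\mu$. With probability at least $1-\delta$, every union
of $k$ halfspaces that has mass at least $\eps$ contains a sample. If $\mu=U_P$
with $P\in\cF_k$, then $d\log L+L$ may be replaced by $\Psi$.
\end{proposition}

\begin{remark}
Volume may be replaced by any known log-concave measure $\gamma$, so that the
samples come from $\gamma$ truncated to an unknown $P\in\cF_k$. Unknown
truncations of a Gaussian are studied, for example, in \cite{KTZ19}. Formulas
\eqref{eq:tv} and \eqref{eq:reduction} and Lemma \ref{lem:fano} remain valid.
Proposition \ref{prop:net} then gives Theorem \ref{thm:facets}(i) for
$\eps\ge k^{-d}$, since $d\log L+L\asymp\Psi$ in that range. Theorem
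\ref{thm:facets}(ii) also holds. Indeed, its proof uses finite families of
polytopes, and these can be shrunk towards a point where the density of $\gamma$
is positive and continuous.
\end{remark}

\section{Proofs}\label{sec:proofs}

Marginals, exponential tilts and restrictions to convex sets preserve
log-concavity. A measure is isotropic if it has mean zero and identity
covariance. We use the following published facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item An isotropic log-concave density on $\R^j$ is at most $(Cj)^{j/2}$
\cite[Section 5]{LV07}.
\item A real isotropic log-concave variable $Y$ satisfies $\PP(Y\ge0)\ge1/e$ and
$\PP(|Y|>t)\le e^{1-t}$. Its density is at most $1$ everywhere and at least $c$
on $[-1/9,1/9]$ \cite[Section 5]{LV07}.
\item Let $\mu$ be log-concave with mean $z$ and covariance $\Sigma$. By (F2),
every open or closed halfspace that meets $z+\frac1{10}\Sigma^{1/2}\ball$ has
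mass at least $1/e-1/10>1/4$. This form of Gr\"unbaum's inequality is used in
\cite{BV04}.
\item Draw $m$ independent samples from any probability measure on $\R^d$. The
probability that some open or closed halfspace of mass at least $1/4$ contains no
sample is at most $e^{Cd-cm}$ \cite{BEHW89}.
\item If $U_P$ is isotropic, then $P\subset(d+1)\ball$ \cite{KLS95}.
\end{enumerate}

\subsection{Upper bounds}

\begin{proof}[Proof of Proposition \ref{prop:cover}]
(i) We may assume that $\mu$ is isotropic. Put $\lambda=\log(1/p)\ge1$. For a
halfspace $H$ with $\mu(H)\ge p$, let $z_H$ and $\Sigma_H$ be the mean and
covariance of $\mu_H$, and define
\[
\cE_H=z_H+\tfrac1{10}\Sigma_H^{1/2}\ball .
\]
The complement of $H$ has $\mu_H$-mass zero, so (F3) gives $\cE_H\subset H$.
Suppose that $\cE_H$ meets $\cE_{H'}$. Then $H'$ meets $\cE_H$, and (F3) gives
$\mu_H(H')\ge1/4$. By symmetry $\mu_{H'}(H)\ge1/4$, so $H$ and $H'$ are close.
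Hence a maximal family of such halfspaces with pairwise disjoint ellipsoids is a
$p$-cover. We bound the size of every such family by comparing volumes.

For a unit vector $u$, (F2) gives
\[
\EE_{\mu_H}\ip uX^2\le\int_0^\infty2t\min\{1,e^{1-t+\lambda}\}\,dt\le C\lambda^2 .
\]
Thus $\cE_H\subset C\lambda\ball$.

Let $\sigma_1\le\dots\le\sigma_d$ be the eigenvalues of $\Sigma_H^{1/2}$, and let
$j=\min\{d,\lceil\lambda\rceil\}$. Project onto the span of the first $j$
eigenvectors. Consider there the ellipsoid centred at the projection of $z_H$
with semi-axes $\sqrt{2j}\,\sigma_i$, $i\le j$. By Markov's inequality it has
mass at least $1/2$ under the marginal of $\mu_H$. Its mass under the marginal of
$\mu$ is therefore at least $p/2$. Its volume is at most
$C^j\sigma_1\cdots\sigma_j$, so (F1) yields
\[
\sigma_1\cdots\sigma_j\ge p\,(Cj)^{-j/2}.
\]
If $j<d$, then $j\ge\lambda$, and each $\sigma_i$ with $i>j$ is at least
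$(\sigma_1\cdots\sigma_j)^{1/j}\ge e^{-1}(Cj)^{-1/2}$. Since $j\le2\lambda$, in
all cases $|\cE_H|\ge p\,(C\lambda)^{-d/2}|\ball|$. At most
$p^{-1}(C\lambda)^{3d/2}$ disjoint sets of this volume fit in $C\lambda\ball$.

(ii) Write the polytope as $K=\{x:s_j(x)\ge0\text{ for all }j\}$, with one affine
function $s_j$ for each facet, scaled so that $\max_Ks_j=1$. Let $H=\{f>0\}$ have
mass at least $p$, with $f$ affine, and put $f^*=\max_Kf>0$. Linear programming
duality provides a vertex $x^*$, a set $I$ of $d$ facets through $x^*$ with
independent normals, and numbers $y_j\ge0$ such that
$1-f/f^*=\sum_{j\in I}y_js_j$. Thus $H=\{\sum_Iy_js_j<1\}$.

Contracting $K$ towards a point where $s_j=1$ shows that
$\mu\{s_j\ge t\}\ge(1-t)^d$ for $0\le t\le1$. Hence $\mu\{s_j<t\}\le dt$ for all
$t>0$. Since $y_js_j<1$ on $H\cap K$, it follows that $y_j\le d/p$.

Round each $y_j$ up to the nearest number $y_j'$ of the form
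$(1+\frac1{4d})^i/(4d^2)$ with an integer $i\ge0$. Then
\[
y_j\le y_j'\le\Big(1+\frac1{4d}\Big)y_j+\frac1{4d^2}.
\]
Let $H'=\{\sum_Iy_j's_j<1\}$. The set $H'\cap K$ is contained in $H\cap K$, and
it contains every point of $K$ with $\sum_Iy_js_j<1-\frac1{2d}$. In particular it
contains the contraction of $H\cap K$ towards $x^*$ by the factor
$1-\frac1{2d}$. Therefore $\mu(H')\ge\mu(H)/2$, and $H'$ is close to $H$. The
number of possible $H'$ is at most
$\binom rd(Cd\log(d/p))^d\le(Cr\log(d/p))^d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:net}]
Put $p=\eps/(2k)$ and fix the covers $\mathcal N(K)$ before the sample is drawn.
By Proposition \ref{prop:cover}(i), their sizes can be bounded by a number $N$
with $\log N\lesssim d\log L+L$. If $\mu=U_P$ with $P\in\cF_k$, each $\mu_K$ is
uniform on a polytope with at most $2k$ facets. Taking the smaller of the two
covers in Proposition \ref{prop:cover} then gives $\log N\lesssim\Psi$.

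Each $K_i$ in Algorithm \ref{algo:peel} is determined by the earlier choices. The
algorithm therefore has at most $(N+1)^k$ possible outputs. Run it on halfspaces
whose union has mass at least $\eps$. Whenever $D_i\neq\emptyset$, closeness
gives
\begin{equation}\label{eq:cells}
\mu(H_i\cap K_i)\le4\mu(D_i),\qquad \mu_{D_i}(H_i)\ge\tfrac14 .
\end{equation}
The complement of $K_i$ is $\bigcup_{j<i}D_j$. Hence
$\bigcup_iH_i\subset\bigcup_iD_i\cup\bigcup_i(H_i\cap K_i)$, and
$\eps\le5\sum_i\mu(D_i)+kp$. This shows that $\sum_i\mu(D_i)\ge\eps/10$.

Suppose that $\bigcup_iH_i$ contains no sample. By \eqref{eq:cells}, each
nonempty $D_i$ then admits a halfspace of $\mu_{D_i}$-mass at least $1/4$ that
misses all samples in $D_i$. We bound the probability of this last event for a
fixed output of total mass at least $\eps/10$.

Condition on the cell, if any, to which each sample belongs, and let $n_i$ be the
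number of samples in $D_i$. The cells are disjoint. The samples remain
independent, and those in $D_i$ have law $\mu_{D_i}$. By (F4), the conditional
probability is at most $\exp(Ckd-c\sum_in_i)$. The sum $\sum_in_i$ is binomial
with mean at least $n\eps/10$, so the unconditional probability is at most
$\exp(Ckd-cn\eps)$. The union bound over all outputs is
$(N+1)^k\exp(Ckd-cn\eps)\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:facets}(i)]
The polytope $P$ is feasible. The complement of $\widehat P$ is a union of $k$
halfspaces containing no sample. Apply Proposition \ref{prop:net} with $\eps/2$,
and then \eqref{eq:reduction}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vertices}(i)]
The problem is affinely invariant, so assume that $U_P$ is isotropic. By (F3) and
(F4), we have $\frac1{10}\ball\subset S$ except with probability $e^{Cd-cn}$. On
this event (F5) gives $P\subset2d\ball\subset W\subset42d^2\ball$. Thus $P$ is
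feasible and $|\widehat P|\le2|P|$.

Let $\rho=\eps/(400d)$ and fix a $\rho$-net of $42d^2\ball$ of size at most
$(Cd^3/\eps)^d$. Move the vertices of $\widehat P$ to nearest net points, take
the convex hull, and add $\rho\ball$. The resulting set $Q^+$ belongs to a fixed
family of at most $(Cd^3/\eps)^{kd}$ sets, and
\[
\widehat P\subset Q^+\subset\widehat P+2\rho\ball\subset(1+20\rho)\widehat P .
\]
Hence $|Q^+\setminus\widehat P|\le\eps|P|/5$. If $U_P(\widehat P)<1-\eps/2$, then
$U_P(Q^+)\le1-\eps/4$, although $Q^+$ contains every sample. The probability that
the family contains such a set is at most $(Cd^3/\eps)^{kd}e^{-n\eps/4}$. Now
apply \eqref{eq:reduction}.
\end{proof}

\subsection{The lower bound for facets}
We use two constructions. The first cuts a cube by halfspaces in spread-out
directions. The second cuts small simplices from the corners of a product of
polygons.

For an integer $b$, let $X$ be uniform on $[-\sqrt3,\sqrt3]^{2b}$, and define the
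set of unit vectors
\[
\torus=\big\{b^{-1/2}(\zeta_1,\dots,\zeta_b):\zeta_l\in\R^2,\
\norm{\zeta_l}=1\big\}.
\]
Let $t_0\le t\le(b/10)^{1/6}$, where $t_0$ is a large absolute constant. Put
\[
p=e^{-t^2/2}/t,\qquad Y_u(x)=t(\ip ux-t),\qquad Y_u=Y_u(X).
\]

\begin{lemma}\label{lem:tails}
There is an absolute constant $c_1>0$ such that, for all $u,v\in\torus$:
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item $\PP(Y_u\ge1)\ge c_1p$ and $\EE\max\{Y_u,0\}\le Cp$;
\item if $\ip uv\le t^{-2}$, then $\PP(Y_u>0,Y_v>0)\le Cp^2$;
\item if $\norm{u-v}\ge t^{-1/2}$, then $\PP(Y_u>0,Y_v>0)\le p\,te^{-t/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Cram\'er's change of measure. The log-Laplace transform of $X$ is
$\Lambda(w)=\sum_l\psi(w_l)$, where
$\psi(a)=\log\big(\sinh(\sqrt3a)/(\sqrt3a)\big)$. The function $\psi$ is even and
satisfies $\psi(a)\le a^2/2$. For $|a|\le1$ it satisfies $\psi''(a)=1+O(a^2)$.
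The tilted law $e^{\ip wx-\Lambda(w)}\PP(dx)$ is log-concave. It has independent
coordinates with means $\psi'(w_l)$ and variances $\psi''(w_l)$.

(i) Take $w=tu$, and note that $u_l^2\le1/b$ for all $l$. Then
$\Lambda(w)=t^2/2+O(t^4/b)$. Under the tilted law, $\ip uX-t$ has mean $O(t^3/b)$
and variance $1+O(t^2/b)$. By (F2), its tilted density $g$ is at most $C$
everywhere and at least $c$ on $[0,2/t]$. Its original density is
\[
e^{\Lambda(w)-t^2-tz}g(z)\asymp e^{-t^2/2}e^{-tz}g(z).
\]
Integrating over $[1/t,2/t]$ gives the first claim. Integrating against $tz$ over
$[0,\infty)$ gives the second.

(iii) Let $\rho=\ip uv$. If $\rho=-1$ the event is empty. Otherwise Chernoff's
bound for $\ip{u+v}X>2t$ gives
\begin{equation}\label{eq:chernoff}
\PP(Y_u>0,Y_v>0)\le e^{-t^2/(1+\rho)}.
\end{equation}
Here $1-\rho\ge1/(2t)$, so $1/(1+\rho)\ge1/2+1/(8t)$, which proves the claim.

(ii) For $\rho\le-1/2$ use \eqref{eq:chernoff}. For $-1/2<\rho\le t^{-2}$, take
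$w=t(u+v)$. Under the tilted law the pair $(\ip uX-t,\ip vX-t)$ has covariance at
least $I/4$, so its density is at most $C$ by (F1). Since
$\Lambda(w)\le t^2(1+\rho)\le t^2+1$, its original density at $(z,z')$ is at most
$Ce^{-t^2-tz-tz'}$. Integrate over $z,z'>0$.
\end{proof}

\begin{lemma}\label{lem:cube}
If $\log k\le cd^{1/3}$ for a sufficiently small $c$, then
$n(\cF_k,\eps)\gtrsim(kd/\eps)\log\min\{L,d\}$.
\end{lemma}

\begin{proof}
Since $k\ge2d$, the hypothesis forces $d$ to be large. Put $b=\lfloor d/8\rfloor$
and $m=\lfloor k/4\rfloor$. Let $t_1$ be the value of $t$ at which
$mp=20\eps/c_1$, and take $t=\min\{t_1,(b/10)^{1/6}\}$. We have $t_1^2\asymp L$.
For any prescribed small absolute constant $c_2$, taking $\eps$ and $c$ small
ensures that
\begin{equation}\label{eq:t}
t\ge t_0,\qquad 20\eps/c_1\le mp\le c_2,\qquad \log t\gtrsim\log\min\{L,d\}.
\end{equation}
In particular $\log m\le t^2$.

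\emph{Good tuples.} Call $u,v\in\torus$ \emph{far} if $\norm{u-v}\ge t^{-1/2}$.
Let $s=\lceil4t^4\rceil$. Call $\bu=(u_1,\dots,u_m)\in\torus^m$ \emph{good} if
its entries are pairwise far and if, for every $v\in\torus$, fewer than $s$
indices $j$ satisfy $\ip v{u_j}>t^{-2}$. We claim that a uniformly random tuple
is good with probability at least $1/2$.

If $u$ is not far from a fixed $v$, then at least $b/2$ of its circle components
are within $\sqrt{2/t}$ of those of $v$. For a uniform $u$ this has probability
at most $2^bt^{-b/4}\le\beta\coloneqq t^{-b/5}$. So the first condition fails
with probability at most $m^2\beta\le1/4$.

Let $Z$ be a sum of $s$ independent uniform points of the unit circle. Then
$\EE e^{\ip aZ}\le e^{s\norm a^2/4}$ for $a\in\R^2$. Averaging over
$a\sim N(0,I/s)$ gives $\EE e^{\norm Z^2/(2s)}\le2$. For a fixed set $I$ of $s$
indices, independence of the $b$ components yields
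\[
\PP\Big(\Big\|\sum_{j\in I}u_j\Big\|^2>4s\Big)\le2^be^{-2b}\le e^{-b}.
\]
The union bound over $I$ is at most $e^{5t^6-b}\le1/4$. Outside this event, $s$
indices with $\ip v{u_j}>t^{-2}$ would give $st^{-2}<2\sqrt s$, which is false.
This proves the claim.

\emph{Separation.} Put $F_{\bu}=\max\{0,Y_{u_1},\dots,Y_{u_m}\}$. Let $\bu'$ be
good and let $v\in\torus$. By Lemma \ref{lem:tails}(ii) and (iii),
\begin{equation}\label{eq:overlap}
\sum_{j:\ u_j'\text{ far from }v}\PP(Y_v>0,Y_{u_j'}>0)
\le Cmp^2+sp\,te^{-t/8}\le c_1p/4,
\end{equation}
provided that $c_2$ is small and $t_0$ is large.

Say that $\bu$ \emph{escapes} $\bu'$ if at least $m/2$ of its entries are far
from every entry of $\bu'$. Suppose that both tuples are good and that $u_i$ is
such an entry. Apply \eqref{eq:overlap} with $v=u_i$ to each of the two tuples.
By Lemma \ref{lem:tails}(i), the event
\[
\{Y_{u_i}\ge1,\quad Y_{u_j}\le0\text{ for all }j\ne i,\quad
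Y_{u_j'}\le0\text{ for all }j\}
\]
has probability at least $c_1p/2$. These events are disjoint for different $i$.
Hence, if $\bu$ escapes $\bu'$,
\begin{equation}\label{eq:escape}
\PP(F_{\bu}\ge1,\ F_{\bu'}=0)\ge c_1mp/4 .
\end{equation}
A random tuple fails to escape a fixed one with probability at most
$2^m(m\beta)^{m/2}\le t^{-mb/12}$. We can therefore choose
$M\ge\frac12t^{mb/12}$ good tuples in succession, each escaping all earlier ones.

\emph{The polytopes.} Let $K=[-\sqrt3,\sqrt3]^{2b}\times[0,1]\times\Delta$, where
$\Delta$ is a simplex of dimension $d-2b-1$. It has $d+2b+2\le3k/4$ facets. Put
$\tau=20\eps/(c_1mp)\le1$ and
\[
Q_{\bu}=\{(x,z,y)\in K:\ z\ge\tau Y_{u_i}(x)\text{ for }i=1,\dots,m\}.
\]
By Lemma \ref{lem:tails}(i), $|K\setminus Q_{\bu}|/|K|\le C\tau mp\le C\eps$. In
particular $Q_{\bu}\in\cF_k$. By \eqref{eq:escape}, two distinct chosen tuples
satisfy $|Q_{\bu}\triangle Q_{\bu'}|/|K|\ge\tau c_1mp/4=5\eps$. Lemma
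\ref{lem:fano} gives $n(\cF_k,\eps)\gtrsim mb(\log t)/\eps$, and \eqref{eq:t}
completes the proof.
\end{proof}

\begin{lemma}\label{lem:corners}
There are absolute constants $C_1,C_2$ such that, if $\eps\le(kd^d)^{-C_1}$ and
$\Psi\ge C_2d\log d$, then $n(\cF_k,\eps)\gtrsim k\Psi/\eps$.
\end{lemma}

\begin{proof}
Put $\lambda=\log(1/\eps)$, $s=\lfloor d/2\rfloor$, $m=\lfloor k/8\rfloor$,
$R=16d^2$, and
\[
q=2+\Big\lfloor\min\Big\{\frac k{4s},\,e^{\lambda/(12s)}\Big\}\Big\rfloor\ge3,
\qquad J=\Big\lfloor\frac{\lambda}{4s\log R}\Big\rfloor\ge1 .
\]
Let $K$ be the product of $s$ regular $q$-gons. If $d$ is odd, multiply $K$ and
all sets below by $[0,1]$. In both cases there are at most $d+1+k/4\le k-m$
facets.

At each of the $q^s$ vertices of the product, use affine coordinates
$x_1,\dots,x_{2s}$ with the vertex as origin and the midpoints of its edges as
unit vectors. Then $K$ lies in the nonnegative orthant and contains the simplex
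$\{x\ge0,\ \sum_i x_i\le1\}$. The simplices at different vertices have disjoint
interiors. They have a common relative volume $v_0\ge(cq^{-3})^s/(2s)!$.

Fix $\tau\in(0,1]$. For each vertex and each $j\in\{1,\dots,J\}^s$, put
$a_{2l-1}=\tau R^{-j_l}$ and $a_{2l}=\tau R^{j_l-J}$. Consider the cap
$K\cap\{\sum_ix_i/a_i<1\}$. There are $(qJ)^s$ such caps, each of relative volume
$v=v_0\tau^{2s}R^{-sJ}$. For $\tau=1$ and large $C_1$,
\[
\log(1/v)\le3s\log q+sJ\log R+Cd\log d\le\lambda/2+Cd\log d\le\lambda-\log10 .
\]
We may thus choose $\tau$ so that $v=10\eps/m$.

The \emph{core} of a cap is its subset on which $x_i>a_i/R$ for all $i$. It
occupies a fraction $(1-2s/R)^{2s}\ge15/16$ of the cap. The cores are pairwise
disjoint, because on a core the coordinate $x_{2l-1}$ determines $j_l$.

Form $m$ disjoint groups of $M_0=\lfloor(qJ)^s/m\rfloor$ caps each. Removing one
cap from each group leaves a polytope in $\cF_k$ that misses a fraction at most
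$10\eps$ of $K$. If two selections differ in at least $m/2$ groups, the symmetric
difference of the polytopes has relative volume at least
$\frac{15}{16}mv-\frac2{16}mv>5\eps$. At most $2^mM_0^{m/2}$ selections differ
from a given one in fewer than $m/2$ groups. A greedy choice therefore yields
$M\ge(M_0/4)^{m/2}$ separated polytopes.

For large $C_1$ we have $\min\{s\log k,\lambda/12\}\ge2\log k$ and
$L\le2\lambda$. Hence
\[
\log\frac{(qJ)^s}m
\ge\tfrac12\min\{s\log k,\lambda/12\}+s\log\lambda-Cd\log d
\ge c\Psi-Cd\log d .
\]
For large $C_2$ this gives $\log M\gtrsim k\Psi$. Apply Lemma \ref{lem:fano}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:facets}(ii)]
Suppose first that $\log k\le cd^{1/3}$. If $L\le d$, then $\Psi\le2d\log L$ and
Lemma \ref{lem:cube} applies. If $L>d$, that lemma gives the bound
$c(kd/\eps)\log d$. This suffices whenever a hypothesis of Lemma
\ref{lem:corners} fails, because then $\Psi\lesssim d\log d$. Otherwise Lemma
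\ref{lem:corners} applies.

Suppose next that $\log k>cd^{1/3}$ and $\eps\le(kd^d)^{-C}$. Then
$L\ge Cd\log d$ and $\log(kL)\ge cd^{1/3}+\log C$. For a sufficiently large
$C\ge C_1$, it follows that $\Psi\ge\min\{L,d\log(kL)\}\ge C_2d\log d$. Lemma
\ref{lem:corners} applies again.
\end{proof}

\subsection{The lower bound for vertices}
We work with cones, because the numbers of extreme rays add when cones are
multiplied. Each additional generator will lie beyond one facet in every factor.
A suitable point that violates two facets, in different factors, is then covered
exactly when a single generator lies beyond both.

\subsubsection*{A building block}
Fix integers $b\ge1$ and $g\ge2$, and a nonempty set of \emph{labels}
$E\subset\Gamma=\{0,\dots,g-1\}^b$. For $(z,y,h)\in\R\times\R^b\times\R$ and
$u\in\Gamma$ put
\[
s_u(z,y,h)=h-\sum_{i=1}^b\big((2u_i+1)y_i-u_i(u_i+1)z\big).
\]
Define the cone
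\[
\cC=\{0\le y_i\le gz\text{ for all }i,\quad h\le2bg^2z,\quad
s_u\ge0\text{ for all }u\in\Gamma\}.
\]
Let $\phi$ be the piecewise linear interpolant of $t^2$ at the integers. The
section $B$ of $\cC$ at $z=1$ is given by $y\in[0,g]^b$ and
$\sum_i\phi(y_i)\le h\le2bg^2$. Hence $\cC$ has $(g+1)^b+2^b$ extreme rays, and
$|B|\le2bg^{b+2}$. When $z>0$ and $y/z$ lies in the cell $u+[0,1]^b$, the
smallest of the numbers $s_{u'}(z,y,h)$ is $s_u(z,y,h)$.

Let $\nu$ be the measure on $\R^{b+2}$ with density $e^{-z}/((b+1)!\,|B|)$, so
that $\nu(\cC)=1$. Put
\begin{equation}\label{eq:kappa}
\kappa=\frac{\#E}{(b+1)|B|}\ge\frac{\#E}{4b^2g^{b+2}} .
\end{equation}
For $u\in E$ let
\[
p_u=\Big(1,\ u+\tfrac12\mathbf 1,\ \sum_i\big(u_i^2+u_i+\tfrac12\big)-1\Big),
\]
and let $\Pi=\conv(\{0\}\cup\{p_u:u\in E\})$. Direct substitution gives
\begin{equation}\label{eq:slack}
s_{u'}(p_u)=\norm{u-u'}^2-1 .
\end{equation}
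Thus $s_u(p_u)=-1$, and $p_u$ satisfies every other inequality defining $\cC$.

\begin{lemma}\label{lem:block}
Let $\lambda>0$.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item $\nu\big((\cC+\lambda\Pi)\setminus\cC\big)\le\kappa\lambda$.
\item For $u\in E$ let $S_u(\lambda)=\lambda p_u+\{x\in\cC:s_u(x)<\lambda/2\}$.
On this set, $s_u<-\lambda/2$ and $s_{u'}\ge0$ for $u'\neq u$. If $\lambda\le1$,
then $\nu(S_u(\lambda))\ge c\kappa\lambda/\#E$.
\item There is a set $S_*(\lambda)\subset\cC$ with
$\nu(S_*(\lambda))=e^{-5\lambda}$ that is contained in $\cC+\lambda p_u$ for
every $u\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $\cC+\lambda\Pi$ we have $s_u\ge-\lambda$ for $u\in E$, and all other
inequalities of $\cC$ hold. A point of this set outside $\cC$ therefore has $y/z$
in the cell of some $u\in E$, with $-\lambda\le s_u<0$. For one $u$ these points
have measure at most
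\[
\frac{\lambda\int_0^\infty z^be^{-z}\,dz}{(b+1)!\,|B|}=\frac{\kappa\lambda}{\#E}.
\]

(ii) The inequalities follow from \eqref{eq:slack}. Every point with $z\ge1$,
with $y/z$ in the cell of $u$, and with $0\le s_u<\lambda/2\le1/2$ belongs to
$\cC$. Since $\int_1^\infty z^be^{-z}dz\ge b!/e$, these points have measure at
least $\kappa\lambda/(2e\,\#E)$. Translation by $\lambda p_u$ multiplies the
measure by $e^{-\lambda}$.

(iii) Let $w=5(1,\frac g2\mathbf 1,\frac32bg^2)$. Its slack is $5g/2$ in the
inequalities for $y$, and at least $5bg^2/2$ in the others. The corresponding
slacks of $p_u$ are at most $g$ and $2bg^2+1/2$. Hence $w$ and all $w-p_u$ belong
to $\cC$. Take $S_*(\lambda)=\cC+\lambda w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vertices}(ii)]
\emph{Parameters.} Let $g$ be the largest power of two with $g\le T^{1/12}$. By
the hypothesis on $T$, we may assume that $g\ge\log_2k$ and that $g$ exceeds any
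given absolute constant. Put
\[
G=g^2,\qquad \ell=\log_2G\ge16,\qquad r=\lfloor k/(2G)\rfloor .
\]
Let $b$ be the least integer with $g^b\ge2r$. Then $b\le g$ and $g^b\le2rg$. We
use blocks of two kinds.
\begin{itemize}[leftmargin=*]
\item There are $\ell$ \emph{address} blocks with parameters $(b,g)$. Each has
$2r$ labels, which we identify with the pairs
$(\rho,\beta)\in\{1,\dots,r\}\times\{0,1\}$.
\item There are $D=\lfloor(d-\ell(b+2))/3\rfloor$ \emph{data} blocks with
parameters $(1,G)$. Each has all $G$ labels.
\end{itemize}
Since $\ell(b+2)\le4\log_2k\le d/2$, we have $D\asymp d$. We attach the subscript
$a$ to the objects of block $a$. By \eqref{eq:kappa}, $\kappa_a\ge1/(4g^5)$ for
every block.

Write a point of $\R^{d+1}$ as $(x_0,(x^a)_a)$, together with at most two spare
coordinates. All sets below allow the spare coordinates to range over
$[0,\infty)$, and we suppress them. Let $\nu$ now be the product of the block
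measures with the standard exponential law on $x_0$ and on each spare coordinate.
Its density is proportional to $e^{-\omega}$, where the linear form $\omega$ is
the sum of $x_0$, the spare coordinates and the $z$-coordinates of all blocks.
The form $\omega$ is positive on each cone below, except at the origin. The
$\nu$-measures of these cones and of their differences are therefore proportional
to the volumes of their sections at $\omega=1$. We apply Lemma \ref{lem:fano} to
those sections, which are $d$-dimensional polytopes.

Put $\theta=C_3\sqrt\eps$, with an absolute constant $C_3$ chosen below. Define
$\alpha_a>0$ by $\kappa_a\alpha_a=\theta/\ell$ for address blocks and
$\kappa_a\alpha_a=\theta/D$ for data blocks. Since $\sqrt\eps\le g^{-6}$, for
large $g$ we have
\begin{equation}\label{eq:alpha}
\sum_a\kappa_a\alpha_a=2\theta\le\tfrac12,\qquad
\sum_a\alpha_a\le8g^5\theta\le1 .
\end{equation}

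\emph{The cones.} Let $K_0=[0,\infty)\times\prod_a\cC_a$, and let
\[
K=\{x:\ x_0\ge0,\ x^a\in\cC_a+x_0\alpha_a\Pi_a\text{ for all }a\}.
\]
For each $\rho\le r$ and each data block $a$, choose a bijection $\pi_{\rho,a}$
from $\{0,1\}^\ell$ to the labels of $a$. Let $Q_\pi\subset K$ be the cone
generated by $K_0$ and the following vectors, all of which have $x_0=1$.
\begin{itemize}[leftmargin=*]
\item \emph{Local generators}, one for each block $a$ and each of its labels $u$.
The component in block $a$ is $\alpha_ap_u$, and the other block components
vanish.
\item \emph{Global generators}, one for each $\rho\le r$ and
$j\in\{0,1\}^\ell$. The component in every block $a$ is $\alpha_ap_{u(a)}$. The
label $u(a)$ is $(\rho,j_i)$ in the $i$th address block and $\pi_{\rho,a}(j)$ in
a data block.
\end{itemize}
As $b\le g$, we have $(g+1)^b\le3g^b\le6rg$. The total number of generators is
thus at most $3+10\ell rg+3DG+rG$. Here $rG\le k/2$, $10\ell rg\le5\ell k/g$ and
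$3DG\le k/g^{10}$. The total is at most $k$ for large $g$, so the section of
$Q_\pi$ belongs to $\cV_k$.

\emph{The missing volume.} Call block $a$ \emph{violated} at $x$ if
$x^a\notin\cC_a$. Because of the local generators, a point of $K$ with at most
one violated block lies in $Q_\pi$. By Lemma \ref{lem:block}(i) and
\eqref{eq:alpha}, the points of $K$ with exactly $j$ violated blocks have measure
at most
\[
\int_0^\infty e^{-x_0}\frac{(2\theta x_0)^j}{j!}\,dx_0=(2\theta)^j .
\]
Since $\nu(K_0)=1$, it follows that
\begin{equation}\label{eq:missing}
1\le\nu(K)\le2,\qquad \nu(K\setminus Q_\pi)\le8\theta^2 .
\end{equation}

\emph{Test regions.} Take an address block $i$ with a label $u$, and a data block
$a$ with a label $v$. Let $R(i,u,a,v)$ consist of the points with
$1/2\le x_0\le1$ and
\[
x^i\in S_u(\alpha_ix_0),\qquad x^a\in S_v(\alpha_ax_0),\qquad
x^{a'}\in S_*(\alpha_{a'}x_0)\ \text{ for }a'\ne i,a .
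\]
On this region the only negative values among the functions $s_{u'}$, over all
blocks, are $s_u(x^i)$ and $s_v(x^a)$. Distinct regions are therefore disjoint.
Put $N=\ell rDG$. By Lemma \ref{lem:block} and \eqref{eq:alpha},
\begin{equation}\label{eq:test}
\nu(R(i,u,a,v))\ge c\cdot\frac{\theta}{2r\ell}\cdot\frac{\theta}{GD}
\ge\frac{c_3\theta^2}{N},
\end{equation}
where the absolute constant $c_3$ does not depend on $C_3$.

Suppose that some global generator $\xi$ has label $u$ in block $i$ and label $v$
in block $a$. By Lemma \ref{lem:block}, $x-x_0\xi\in K_0$ for every $x$ in the
region. The region is then contained in $Q_\pi$.

If there is no such generator, consider the linear form
\[
x\longmapsto x_0+\frac{s_u(x^i)}{\alpha_i}+\frac{s_v(x^a)}{\alpha_a}.
\]
It is nonnegative on $K_0$. On a local or global generator, \eqref{eq:slack}
shows that at most one of the last two terms is negative, and that such a term
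equals $-1$. The form is therefore nonnegative on $Q_\pi$. On the region, each of
the last two terms is less than $-x_0/2$. The region is then disjoint from
$Q_\pi$.

Consequently $R(i,(\rho,\beta),a,v)$ lies in $Q_\pi$ if the $i$th bit of
$\pi_{\rho,a}^{-1}(v)$ equals $\beta$, and it is disjoint from $Q_\pi$ otherwise.

\emph{Counting.} Record $\pi$ by the $N$ bits of the strings
$\pi_{\rho,a}^{-1}(v)$. The number of different records is
\[
(G!)^{rD}\ge(G/e)^{GrD}=2^Ne^{-N/\ell}.
\]
By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most
$2^Ne^{-N/8}$ strings. Since $\ell\ge16$, we can greedily choose $M\ge e^{N/16}$
records at pairwise distance at least $N/4$. By \eqref{eq:test} and
\eqref{eq:missing}, any two of the corresponding cones satisfy
\[
\frac{\nu(Q_\pi\triangle Q_{\pi'})}{\nu(K)}\ge\frac{c_3\theta^2}8=5\eps ,
\]
where we have chosen $C_3^2=40/c_3$. Lemma \ref{lem:fano} and \eqref{eq:missing}
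now give
\[
n(\cV_k,\eps)\gtrsim\frac N\eps\asymp\frac{kd\,\ell}{\eps}
\asymp\frac{kd}\eps\log T. \qedhere
\]
\end{proof}

\begin{thebibliography}{BEHW89}

\bibitem[AGR13]{AGR13} J.~Anderson, N.~Goyal and L.~Rademacher, \emph{Efficient
learning of simplices}, COLT, 2013.

\bibitem[BEHW89]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and
M.~K.~Warmuth, \emph{Learnability and the Vapnik--Chervonenkis dimension},
J.~ACM 36 (1989), 929--965.

\bibitem[BL88]{BL88} I.~B\'ar\'any and D.~G.~Larman, \emph{Convex bodies,
economic cap coverings, random polytopes}, Mathematika 35 (1988).

\bibitem[BL13]{BL13} M.-F.~Balcan and P.~M.~Long, \emph{Active and passive
learning of linear separators under log-concave distributions}, COLT, 2013.

\bibitem[Bru16]{Bru16} V.-E.~Brunel, \emph{Adaptive estimation of convex and
polytopal density support}, Probab. Theory Related Fields 164 (2016);
arXiv:1309.6602.

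\bibitem[Bru18]{Bru18} V.-E.~Brunel, \emph{Methods for estimation of convex
sets}, Statist. Sci. 33 (2018); arXiv:1709.03137.

\bibitem[BV04]{BV04} D.~Bertsimas and S.~Vempala, \emph{Solving convex programs
by random walks}, J.~ACM 51 (2004).

\bibitem[CMK19]{CMK19} M.~Csik\'os, N.~H.~Mustafa and A.~Kupavskii, \emph{Tight
lower bounds on the VC-dimension of geometric set systems}, J.~Mach. Learn. Res.
20 (2019); arXiv:1807.07924.

\bibitem[FJK96]{FJK96} A.~Frieze, M.~Jerrum and R.~Kannan, \emph{Learning linear
transformations}, FOCS, 1996.

\bibitem[GHZ20]{GHZ20} C.~Gao, F.~Han and C.-H.~Zhang, \emph{On estimation of
isotonic piecewise constant signals}, Ann. Statist. 48 (2020).

\bibitem[GR09]{GR09} N.~Goyal and L.~Rademacher, \emph{Learning convex bodies is
hard}, COLT, 2009.

\bibitem[Hau95]{Hau95} D.~Haussler, \emph{Sphere packing numbers for subsets of
the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension}, J.~Combin.
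Theory Ser.~A 69 (1995).

\bibitem[KLS95]{KLS95} R.~Kannan, L.~Lov\'asz and M.~Simonovits,
\emph{Isoperimetric problems for convex bodies and a localization lemma},
Discrete Comput. Geom. 13 (1995).

\bibitem[KTZ19]{KTZ19} V.~Kontonis, C.~Tzamos and M.~Zampetakis, \emph{Efficient
truncated statistics with unknown truncation}, FOCS, 2019.

\bibitem[Kup20]{Kup20} A.~Kupavskii, \emph{The VC-dimension of $k$-vertex
$d$-polytopes}, Combinatorica 40 (2020); arXiv:2004.04841.

\bibitem[LGZ26]{LGZ26} J.~Li, Y.~Guo and Z.~Zeng, \emph{Scalable minimum-volume
simplex estimation with non-asymptotic analysis}, arXiv:2609.25576, 2026.

\bibitem[LV07]{LV07} L.~Lov\'asz and S.~Vempala, \emph{The geometry of logconcave
functions and sampling algorithms}, Random Structures Algorithms 30 (2007).

\bibitem[Naz03]{Naz03} F.~Nazarov, \emph{On the maximal perimeter of a convex set
in $\R^n$ with respect to a Gaussian measure}, Geometric Aspects of Functional
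Analysis, Lecture Notes in Math. 1807, 2003.

\bibitem[NIS+21]{NIS21} A.~Najafi, S.~Ilchi, A.~H.~Saberi, S.~A.~Motahari,
B.~H.~Khalaj and H.~R.~Rabiee, \emph{On statistical learning of simplices:
unmixing problem revisited}, Ann. Statist. 49 (2021).

\bibitem[VC26]{VC26} \emph{The VC-dimension of vertex-bounded polytopes},
arXiv:2612.18511, 2026.

\end{thebibliography}
\end{document}
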